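# The power envelope for high-dimensional normal matched pairs with missingness in a single arm and few complete pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In paired omics studies, one arm is often recorded for many subjects and the other for only a few. We determine how much power the unpaired observations can add to a test of equal mean vectors in dimension $p$. Suppose that the data are normal and missing completely at random, and that the unknown covariance matrix has eigenvalues bounded away from zero and infinity. Let the numbers of complete pairs and unpaired observations diverge with $n_c=o(p)$ and $n_u=O(p)$. For every such covariance matrix we find the exact asymptotic power envelope of all tests invariant under rotations and translations, with power averaged over the direction of the mean difference. A wild bootstrap test attains the envelope without knowing the covariance. Its statistic is a quadratic form in two contrasts, with weights that vary along the spectrum of the unpaired sample. If also $n_u=o(p)$, constant weights suffice and the test is asymptotically maximin. Its asymptotic level is correct in any dimension and for any positive definite covariance matrix, with normality replaced by a kurtosis bound.

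## 1 Introduction

Studies that compare tumor and normal tissue usually obtain the normal sample from a minority of the patients. The breast cancer data of Amro, Pauly and Ramosaj [1], for instance, contain 16 complete pairs and 74 unpaired tumor samples. Those authors test one gene at a time. They collect two estimators of the mean difference in a quadratic form, calibrate it by a bootstrap, and leave the multivariate problem open. Baumeister, Pauly and Smaga [2] carry the approach over to functional data. Both papers aim to recover the power that a complete case analysis loses. This raises the question of how much power can be recovered at all.

For a single normal variable the answer is classical: one adjusts the paired difference by its regression on the fully observed arm [3, 4]. Semi-supervised inference extends this recipe to general means, U-statistics and kernel tests [5–8]. Its efficiency theory rests on a consistently estimated regression. An unstructured $p\times p$ regression matrix, however, cannot be estimated from far fewer than $p$ pairs.

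Tests designed for high dimensions either dispense with the inverse covariance matrix [9–11], also when entries are missing [12], or replace it by a spectral shrinkage estimator whose power is then optimized within a family [13]. These results do not bound the power of arbitrary tests in the present design. The obstacle is that an unpaired sample of size proportional to $p$ reveals part of the orientation of the covariance matrix. The relevant likelihood is then an integral over the orthogonal group with no usable closed form.

This paper has two aims. The first is to find the bound. We consider normal data, missing completely at random, with a well-conditioned covariance matrix, $n_c=o(p)$ complete pairs and $n_u=O(p)$ unpaired observations, where $n_c,n_u\to\infty$. Let the mean difference $\delta$ be uniformly distributed on the sphere $n_c\|\delta\|^2=t\sqrt p$. We show that no level $\alpha$ test invariant under rotations and translations has limiting power above
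$$\Phi\big(t\sqrt{\mathcal I/2}-z_{1-\alpha}\big),$$
where $\mathcal I$ is the value of the quadratic variational problem (2). The second aim is to attain this bound with a single test that does not know the covariance matrix. To our knowledge, neither the bound nor such a test was previously available.

Section 2 introduces the model and defines $\mathcal I$. Sections 3 and 4 construct the statistic and its bootstrap. The main theorem is stated in Section 5, and Section 6 uses it to assess existing methods. All proofs are given in the supplement.

## 2 Statistical Model and Hypotheses

Let $X_j=(X_{1j},X_{2j})$, $j=1,\dots,n$, be i.i.d. with components in $\mathbb R^p$ and means $\mu_1,\mu_2$. The second component is missing completely at random. Conditioning on the missingness pattern leaves $n_c$ complete pairs and $n_u=n-n_c$ independent unpaired first components. With $\delta=\mu_1-\mu_2$, we test $H_0:\{\delta=0\}$ against $H_1:\{\delta\ne0\}$ at level $\alpha\in(0,1)$.

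We write $v_1,v_2$ for the halves of $v\in\mathbb R^{2p}$ and $B_{rs}$ for the $p\times p$ blocks of a $2p\times2p$ matrix $B$. The operator and Frobenius norms are $\|B\|$ and $\|B\|_F$.

Put $D_j=X_{1j}-X_{2j}$ and $\lambda=n_u/n$. The two estimators in [1] are an invertible linear transformation of
$$Z_1=\sqrt{n_c}\,\bar D^{(c)},\qquad Z_2=\sqrt{n_c\lambda}\,\big(\bar X_1^{(c)}-\bar X_1^{(u)}\big),$$
where the bars denote means over the complete and unpaired subjects. The vector $Z=(Z_1,Z_2)$ has mean $(\theta,0)$ with $\theta=\sqrt{n_c}\,\delta$. The covariance matrices of $(D_j,X_{1j})$ and of $Z$ are
$$\Gamma=\begin{pmatrix}\Sigma_D&C\\C^\top&\Sigma_1\end{pmatrix},\qquad \Omega=\begin{pmatrix}\Sigma_D&\sqrt\lambda\,C\\\sqrt\lambda\,C^\top&\Sigma_1\end{pmatrix}.\tag{1}$$
The dimension and the distribution may depend on $n$.

**Assumption 1.** $\Gamma$ is positive definite. For a constant $K\ge3$ and all $v\in\mathbb R^{2p}$,
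$$E\{v^\top(X_j-EX_j)\}^4\le K\{\operatorname{Var}(v^\top X_j)\}^2 .$$

**Assumption 2.** $\min(n_c,n_u)\to\infty$, $n_c=o(p)$ and $n_u=O(p)$. The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.

The same eigenvalue bounds then hold for $\Omega=\sqrt\lambda\,\Gamma+(1-\sqrt\lambda)\operatorname{diag}(\Sigma_D,\Sigma_1)$. The blocks of $\Gamma$ need not commute or be sparse.

Besides their mean, the unpaired observations provide the scatter matrix
$$S=\frac1p\sum_{j\text{ unpaired}}\big(X_{1j}-\bar X_1^{(u)}\big)\big(X_{1j}-\bar X_1^{(u)}\big)^\top .$$
A *weight function* is a map $h$ from $[0,\infty)$ to the symmetric $2\times2$ matrices. We denote by $h(S)$ the matrix with blocks $h_{rs}(S)$.

**Proposition 2.1.** *Let the data be normal and let Assumption 2 hold. Then $P(\|S\|\le\Lambda)\to1$ for a constant $\Lambda$. Every subsequence has a further subsequence along which the following nonrandom limits exist in probability.*

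*(a) The empirical eigenvalue distribution of $S$ converges weakly to a law $\nu$ on $[0,\Lambda]$.*

*(b) For all weight functions $g,h$ that are bounded on $[0,\Lambda]$ and $\nu$-almost everywhere continuous,*
$$p^{-1}\operatorname{tr}\{g(S)\,\Omega\,h(S)\,\Omega\}\to q(g,h).$$
*Here $q$ is an inner product on the weight functions with $\|h\|_\nu^2=\int\|h\|_F^2\,d\nu<\infty$, and $\kappa^{-2}\|h\|_\nu^2\le q(h,h)\le\kappa^2\|h\|_\nu^2$.*

Along such a subsequence, set $\ell(h)=\int h_{11}\,d\nu$ and define the *information*
$$\mathcal I=\sup_{h\ne0}\frac{\ell(h)^2}{q(h,h)}=\sup_h\{2\ell(h)-q(h,h)\}\in[\kappa^{-2},\kappa^2].\tag{2}$$
Following Wald [14], we average power over the uniform distribution on a sphere, namely
$$\mathbb S_t=\{\delta:\ n_c\|\delta\|^2=t\sqrt p\},\qquad t>0\text{ fixed}.$$

## 3 Statistics and Asymptotics

We look for a statistic close to $Z^\top h(S)Z$, with $h$ nearly optimal in (2). Both its centering and $h$ have to be estimated.

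Set aside $n_0\ge0$ unpaired observations and put $n_1=n_u-n_0$. Order an orthonormal eigenbasis of their scatter matrix by eigenvalue, choosing the basis uniformly at random within multiple eigenspaces. The scatter matrix of an empty sample is zero. Cut the basis into $J\le p$ consecutive groups whose sizes differ by at most one, and let $P_1,\dots,P_J$ be the corresponding projections. For $J=1$ nothing needs to be set aside. Define
$$\mathcal W=\Big\{\sum_{l=1}^J W^{(l)}\otimes P_l:\ W^{(l)}\text{ symmetric }2\times2\Big\},\qquad \mathcal W_1=\{W\in\mathcal W:\operatorname{tr}W_{11}=p\}.$$
The matrices in $\mathcal W$ may be indefinite.

**Assumption 3.** $n_*=\min(n_c,n_1)\to\infty$ and $J^3=o(n_*)$.

The remaining subjects form two groups of sizes $n_c$ and $n_1$. With $\lambda_1=n_1/(n_c+n_1)$, let
$$Y_j=\sqrt{n_c}\,\big(D_j,\sqrt{\lambda_1}X_{1j}\big)\quad\text{or}\quad Y_j=\sqrt{n_c}\,\big(0,-\sqrt{\lambda_1}X_{1j}\big)$$
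for a complete or an unpaired subject, respectively. The sum of the two group means has expectation $(\theta,0)$. Its covariance matrix $\Omega'$ is given by (1) with $\lambda_1$ in place of $\lambda$.

Let $H(W)$ be the symmetric matrix with zero diagonal and entries
$$H_{ij}(W)=Y_i^\top WY_j/N_{ij},\qquad i\ne j .$$
Here $N_{ij}$ equals $n_c(n_c-1)$ or $n_1(n_1-1)$ within the two groups, and $n_cn_1$ between them. As in Chen and Qin [10], omitting the diagonal makes $T(W)=\sum_{i,j}H_{ij}(W)$ unbiased for $\theta^\top W_{11}\theta$.

Among symmetric matrices with zero diagonal, let $\mathcal C$ be the orthogonal projection onto those whose rows sum to zero over each of the two groups. It applies the U-centering of Székely and Rizzo [15] to the diagonal blocks and ordinary double centering to the other blocks. Our weights and statistic are
$$\widehat W=\operatorname*{argmin}_{W\in\mathcal W_1}\|\mathcal CH(W)\|_F^2,\qquad T=T(\widehat W),$$
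with ties resolved by the smallest $\|W\|_F$. This is a least squares problem with $3J-1$ unknowns. Fitting control variates to a U-statistic is an idea also used in [6, 7]. The best weights in $\mathcal W_1$ have information
$$\mathcal I_J=p\Big/\min_{W\in\mathcal W_1}\operatorname{tr}(W\Omega'W\Omega').$$

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $\delta$ be uniformly distributed on $\mathbb S_t$. Then, conditionally on the projections $P_l$ and uniformly in them,*
$$\frac{T-t\sqrt p}{\sqrt{2p/\mathcal I_J}}\xrightarrow{d}N(0,1).$$
*This also holds under $H_0$ with $t=0$. If $J=1$, it holds for every deterministic sequence $\delta\in\mathbb S_t$.*

## 4 Wild Bootstrapping

Without Assumption 2 the null distribution need not be asymptotically normal, so we calibrate by resampling. Draw independent random signs $\varepsilon_j$ and put
$$T^*=\sum_{i,j}\varepsilon_i\varepsilon_j\,\big(\mathcal CH(\widehat W)\big)_{ij},\qquad \varphi^*=\mathbb 1\{P(T^*\ge T\mid\text{data})\le\alpha\}.$$
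The projections $P_l$ count as part of the data. The use of $\mathcal C$ matters, because a wild bootstrap of the usual residuals can fail for large $p$ [11].

**Theorem 4.1.** *Under Assumptions 1 and 3, $E\varphi^*\to\alpha$ under $H_0$, for any sequence of dimensions. If Assumption 2 holds as well, the power against the alternatives of Theorem 3.1 is*
$$E\,\Phi\big(t\sqrt{\mathcal I_J/2}-z_{1-\alpha}\big)+o(1).$$

## 5 The Power Envelope

For an orthogonal $p\times p$ matrix $O$, let $E_{O,\mu_1,\delta}$ refer to normal data in which $\Gamma$ is replaced by $(I_2\otimes O)\Gamma(I_2\otimes O)^\top$. Let $\bar E_{O,\mu_1}$ be its average over $\delta\in\mathbb S_t$. Call a test *invariant* if it is unchanged when one map $x\mapsto Ox+c$ is applied to all observed vectors. Viewed as a randomized test, $\varphi^*$ is invariant.

**Theorem 5.1.** *Let the data be normal, let Assumption 2 hold, and work along a subsequence as in Proposition 2.1.*

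*(a) Every sequence of tests $\varphi$ with $\limsup\,\sup_{O,\mu_1}E_{O,\mu_1,0}\,\varphi\le\alpha$ satisfies*
$$\limsup\ \inf_{O,\mu_1}\bar E_{O,\mu_1}\varphi\ \le\ \Phi\big(t\sqrt{\mathcal I/2}-z_{1-\alpha}\big).\tag{3}$$

*(b) Take $n_1=\min(n_u,\lceil\sqrt{n_cp}\,\rceil)$ and let $J\to\infty$ with $J^3=o(n_*)$. Then $\varphi^*$ has asymptotic level $\alpha$, and its average power converges to the right side of (3).*

*(c) If $n_u=o(p)$, take $n_0=0$ and $J=1$. Then $\mathcal I_1\to\mathcal I$, and the power of $\varphi^*$ converges to the right side of (3) uniformly in $O$, $\mu_1$ and $\delta\in\mathbb S_t$. Hence $\varphi^*$ is asymptotically maximin against these alternatives.*

For invariant tests the supremum and infimum in (a) can be dropped. The bound therefore holds at each individual $\Gamma$. It applies even to competitors that know $\Gamma$ up to rotation, whereas $\varphi^*$ uses neither $\Gamma$ nor $t$. Since $\varphi^*$ does not depend on the subsequence, its optimality holds along the full sequence.

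The proof of (a) avoids evaluating the likelihood. We split the score into a form $Z^\top h(S)Z$ and a remainder. To first order, the remainder moves $Z$ by rotations within narrow spectral subspaces of $S$. At a suitable spectral resolution these rotations barely change the law of $S$, so an invariant test cannot respond to them.

## 6 Comparison with existing methods

Theorem 5.1(a) covers all invariant procedures that keep their asymptotic level. Examples are multivariate Wald-type and ANOVA-type statistics, imputation by ridge or principal component regression, and tests with radial kernels. The following calculations show where the available power comes from.

First take $n_0=0$ and $J=1$. Write $W=\begin{pmatrix}1&\beta\\\beta&\gamma\end{pmatrix}\otimes I_p$ and $C_\lambda=\sqrt\lambda\,C$. Then
$$\begin{aligned}\operatorname{tr}(W\Omega W\Omega)={}&\operatorname{tr}\Sigma_D^2+4\beta\operatorname{tr}(\Sigma_DC_\lambda)+2\beta^2\{\operatorname{tr}(\Sigma_D\Sigma_1)+\operatorname{tr}C_\lambda^2\}\\&+2\gamma\|C_\lambda\|_F^2+4\beta\gamma\operatorname{tr}(\Sigma_1C_\lambda)+\gamma^2\operatorname{tr}\Sigma_1^2 .\end{aligned}\tag{4}$$
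The complete case statistic has $\beta=\gamma=0$. Let $\Sigma_e=\Sigma_D-\lambda C\Sigma_1^{-1}C^\top$ be the covariance that would remain after adjustment by the true regression matrix. Let $\mathrm{RV}=\|C\|_F^2/(\|\Sigma_D\|_F\|\Sigma_1\|_F)$ be Escoufier's coefficient [16].

**Proposition 6.1.** *Let $\Gamma$ be positive definite and $\lambda>0$. Then*
$$\operatorname{tr}\Sigma_e^2\ \le\ p/\mathcal I_1\ \le\ (1-\lambda^2\mathrm{RV}^2)\operatorname{tr}\Sigma_D^2 .$$
*Equality holds on the left if and only if $C\Sigma_1^{-1}$ is a multiple of the identity. In that case the optimal $2\times2$ weight matrix has rank one. In all other cases it is indefinite.*

The multivariate version of the ANOVA-type statistic in [1] is based on $\|Z_1\|^2+\|Z_1-Z_2/\sqrt\lambda\|^2$. Its weight matrix is positive definite, so it never minimizes (4).

*Example 1 (the unpaired mean).* Let $n_u=o(p)$ and $\Sigma_D=\Sigma_1=I_p$. Let $C$ be diagonal, with half of its entries equal to $\rho\in(0,1)$ and half equal to $-\rho$. By (4), no positive semidefinite constant weights improve on the complete case information, which is $1$. The optimal form is $\|Z_1\|^2-\lambda\rho^2\|Z_2\|^2$, with $\mathcal I_1=1/(1-\lambda^2\rho^4)$. For $\lambda=74/90$, $\rho=0.9$ and $\alpha=0.05$, it raises a limiting power of 50% to 71%.

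*Example 2 (the unpaired scatter).* Let both arms have a well-conditioned covariance matrix $\Sigma$ and cross-covariance $r\Sigma$, where $|r|<1$. Suppose that $p^{-1}\operatorname{tr}\Sigma^k\to m_k$ and $n_u/p\to y>0$, so that $\lambda\to1$. Constant weights give the information $1/\{(1-r^2)^2m_2\}$. The Wishart moment formulas yield
$$p^{-1}\operatorname{tr}S\to ym_1,\qquad p^{-1}\operatorname{tr}(S\Sigma^2)\to ym_3,\qquad p^{-1}\operatorname{tr}(S\Sigma S\Sigma)\to y^2m_4+ym_2^2 .$$
Optimizing (2) over $h(x)=(a_0+a_1x)vv^\top$ with $v=(1,r-1)^\top$ gives
$$(1-r^2)^2\,\mathcal I\ \ge\ \frac1{m_2}+\frac{y\,(m_3/m_2-m_1)^2}{m_2^2+y\,(m_4-m_3^2/m_2)} .$$
The second term is positive whenever $m_2>m_1^2$. Unpaired observations thus keep adding power after the error in their mean has become negligible. If $y=1$ and the eigenvalues of $\Sigma$ are $0.2$ and $1.8$ in equal numbers, the information rises by at least 36%.

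## 7 Discussion and outlook

For normal data under Assumption 2, quadratic forms in the two contrasts of [1] exhaust the average power available to invariant tests. The weights must be allowed to be indefinite and, when $n_u$ is comparable to $p$, to vary along the unpaired spectrum. Least squares finds suitable weights without estimating the regression matrix.

All power and level statements are asymptotic, and we report no finite sample study. For $J>1$ the test is optimal on average over directions and may be weak in particular directions. Tests that exploit sparsity in known coordinates are not invariant, and (3) bounds them only at a least favorable rotation. The envelope remains open for $n_c$ proportional to $p$, for $n_u/p\to\infty$, and for covariance matrices with unbounded eigenvalues. The level statement of Theorem 4.1 does cover these cases.

# Supplementary Materials

## Proofs

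Under Assumption 2, every symmetric matrix $B$ satisfies
$$\kappa^{-2}\|B\|_F^2\le\operatorname{tr}(B\Omega B\Omega)\le\kappa^2\|B\|_F^2,\tag{S.1}$$
and likewise with $\Omega'$.

***Proof of Proposition 2.1:***

Write $S=G^\top G/p$, where the $n_u-1$ rows of $G$ are the Helmert contrasts of the unpaired observations. They are i.i.d. $N(0,\Sigma_1)$. By the standard norm bound for Gaussian matrices, $\|G\|\le\sqrt\kappa(\sqrt{n_u}+2\sqrt p)$ with probability tending to one. This gives $\Lambda$.

Fix polynomials $g,h$ and an integer $k$. On $\{\|S\|\le\Lambda\}$, the normalized trace in (b) and $p^{-1}\operatorname{tr}S^k$ are bounded functions of $G$ with Lipschitz constant $O(1/p)$ in the Frobenius norm. Extend them to Lipschitz functions on the whole space. By Gaussian concentration, they differ from bounded deterministic sequences by $o_P(1)$. A diagonal argument over monomials gives (a), and gives (b) for polynomials.

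By (S.1), $q$ satisfies the stated bounds on polynomials. Since these are dense in $L^2(\nu)$, it extends by continuity. If $h$ is as in (b) and $g$ is a polynomial, then (a) gives $p^{-1}\|h(S)-g(S)\|_F^2\to\|h-g\|_\nu^2$. Together with (S.1), this proves (b) in general. ∎

For Theorems 3.1 and 4.1 we condition on the projections $P_l$, which are independent of the $Y_j$. We treat them as an arbitrary deterministic sequence, so all conclusions are uniform in them.

Let $H^\circ(W)$ and $T^\circ(W)$ be computed from $Y_j^\circ=Y_j-EY_j$, and let $Z^\circ$ be the sum of the two group means of the $Y_j^\circ$. Expanding the products gives
$$T(W)=\theta^\top W_{11}\theta+2\theta^\top(WZ^\circ)_1+T^\circ(W).\tag{S.2}$$
Within each block, the off-diagonal entries of $H-H^\circ$ have the form $a_i+b_j$, which $\mathcal C$ removes. Hence $\mathcal CH=\mathcal CH^\circ$, and neither $\widehat W$ nor $T^*$ depends on the means.

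The entries $H_{ij}^\circ$, $i<j$, are centered and uncorrelated. Denote the group sizes by $n_g$ and the covariance of $Y_j$ in group $g$ by $\Gamma_g$. Then
$$\sigma^2(W):=\operatorname{Var}T^\circ(W)=2\sum_{g,g'}\frac{\operatorname{tr}(W\Gamma_gW\Gamma_{g'})}{n_g(n_{g'}-\mathbb 1\{g=g'\})}.$$
All summands are nonnegative and $\Omega'=\sum_g\Gamma_g/n_g$. For $W\neq0$ it follows that
$$1\le\frac{\sigma^2(W)}{2\operatorname{tr}(W\Omega'W\Omega')}\le\frac{n_*}{n_*-1}.\tag{S.3}$$
Let $W_0$ minimize $\sigma$ on $\mathcal W_1$, and put $\sigma_0=\sigma(W_0)>0$. Let $\zeta$ be the variable $T^\circ(W_0)/\sigma_0$ computed from normal vectors with covariances $\Gamma_g$.

**Lemma S.1.** *Under Assumptions 1 and 3, $\sigma(\widehat W)/\sigma_0\to1$ in probability. Let $T^{**}$ be a second bootstrap draw with independent signs. Along any subsequence on which $\zeta$ converges in law, $(T^\circ(\widehat W),T^*,T^{**})/\sigma_0$ converges in law to three independent copies of its limit.*

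***Proof:***

*Step 1: moments.* Since $K\ge3$, the kurtosis bound holds for normal vectors. It is preserved by linear maps, independent signs and independent sums. If $x,y$ are independent centered vectors satisfying it, then
$$E(x^\top By)^4\le K^2\{E(x^\top By)^2\}^2.\tag{S.4}$$
Indeed, conditionally on $x$ the fourth moment is at most $K(x^\top Ax)^2$, where $A=B\operatorname{Cov}(y)B^\top$. Write $x^\top Ax$ as a sum of squared linear forms. Minkowski's inequality then gives $E(x^\top Ax)^2\le K(Ex^\top Ax)^2$.

For fixed $W$, put $s_i=\sum_jE(H^\circ_{ij})^2$. These numbers are constant within groups and sum to $\sigma^2/2$, so $s_i\le\sigma^2/(2n_*)$. Only entries that share an index are dependent. Thus (S.4) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\|H^\circ\|_F^2\le4K^2\sum_is_i^2\le K^2\sigma^4/n_*.$$
Within each block, the distinct entries are uncorrelated with equal variance, and $\mathcal C$ removes at most a fraction $2/(n_*-1)$ of the dimensions. Therefore
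$$E\|H^\circ-\mathcal CH^\circ\|_F^2\le\sigma^2/(n_*-1).\tag{S.5}$$

*Step 2: fitted weights.* Let $\hat\sigma^2(W)=2\|\mathcal CH(W)\|_F^2$, and take a basis of $\mathcal W$ that is orthonormal for $\sigma^2$. By Step 1 and polarization, the matrix of the form $2\|H^\circ(W)\|_F^2$ differs from the identity by $O_P(J/\sqrt{n_*})$ in Frobenius norm. Its difference from the matrix of $\hat\sigma^2$ is positive semidefinite, with trace $O_P(J/n_*)$ by (S.5). Hence
$$\epsilon_n:=\sup_{W\ne0}|\hat\sigma^2(W)/\sigma^2(W)-1|=O_P(J/\sqrt{n_*}).$$

Put $B=\widehat W-W_0$. In terms of the associated bilinear forms, the normal equations give $\langle\widehat W,B\rangle_{\hat\sigma}=0=\langle W_0,B\rangle_\sigma$. Consequently
$$(1-\epsilon_n)\sigma^2(B)\le\hat\sigma^2(B)=\langle W_0,B\rangle_\sigma-\langle W_0,B\rangle_{\hat\sigma}\le\epsilon_n\sigma_0\,\sigma(B).$$
So $\sigma(B)=O_P(\sigma_0J/\sqrt{n_*})$, which proves the first claim.

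Expansion in the orthonormal basis shows that $E\sup_{W\neq0}T^\circ(W)^2/\sigma^2(W)=3J$. Thus $T^\circ(B)=O_P(\sigma_0J^{3/2}/\sqrt{n_*})=o_P(\sigma_0)$. Moreover, $\|\mathcal CH(\widehat W)-H^\circ(W_0)\|_F=o_P(\sigma_0)$ by (S.5) and the bound on $\hat\sigma(B)$. For a symmetric $A$ with zero diagonal, $\varepsilon^\top A\varepsilon$ has mean zero and variance $2\|A\|_F^2$. We may therefore replace the three statistics by $T^\circ(W_0)$ evaluated at $(Y_j^\circ)$, $(\varepsilon_jY_j^\circ)$ and $(\varepsilon_j'Y_j^\circ)$.

*Step 3: normal replacement.* We use Lindeberg's method, as Wang and Xu [11] do for two independent samples. The three parts of $(Y_j^\circ,\varepsilon_jY_j^\circ,\varepsilon_j'Y_j^\circ)$ are uncorrelated. Replace them, one subject at a time, by three independent normal vectors with the same covariance.

Given the other subjects, the statistics are affine in the vector being replaced. For a test function with bounded derivatives up to order three, the Taylor terms up to order two therefore have equal expectations. By (S.4), the remainder for subject $i$ is $O\{(s_i/\sigma_0^2)^{3/2}\}$. These errors sum to $O(n_*^{-1/2})$. After all replacements the three standardized statistics are independent copies of $\zeta$. ∎

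***Proof of Theorem 3.1:***

Every $W\in\mathcal W_1$ has $\|W\|_F^2\ge p$, and $\operatorname{diag}(I_p,0)\in\mathcal W_1$. By (S.1), (S.3) and Lemma S.1,
$$\sigma_0^2=(1+o(1))\,2p/\mathcal I_J\asymp p,\qquad\|\widehat W\|_F^2=O_P(p).$$
Also $\|W\|^2\le\|W\|_F^2/\lfloor p/J\rfloor$ on $\mathcal W$, and $J=o(p^{1/3})$.

For normal data, $T^\circ(W_0)=Z^{\circ\top}W_0Z^\circ-\sum_g\operatorname{tr}(W_0\hat\Gamma_g)/n_g$, where the sample covariance matrices $\hat\Gamma_g$ are independent of $Z^\circ$. By (S.3), the second term has variance $o(\sigma_0^2)$. The first is a weighted sum of independent $\chi_1^2$ variables. Its largest squared weight is at most $\kappa^4/\lfloor p/J\rfloor$ times the sum of the squared weights. Hence $\zeta$ converges in law to $N(0,1)$, and so does $T^\circ(\widehat W)/\sigma_0$ by Lemma S.1.

It remains to treat the first two terms of (S.2), which vanish under $H_0$. Let $\theta$ be uniform on the sphere $\|\theta\|^2=t\sqrt p$. It is independent of $(\widehat W,Z^\circ)$. Given these, the first term has mean $t\sqrt p$ and variance at most $2t^2\|\widehat W\|_F^2/p=O_P(1)$. The second has second moment at most
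$$4tp^{-1/2}\|\widehat W\|^2\|Z^\circ\|^2=O_P(J\sqrt p)=o_P(p).$$
If $J=1$ and $\theta$ is deterministic, the first term equals $t\sqrt p$. The second is a combination of $\theta^\top Z_1^\circ$ and $\theta^\top Z_2^\circ$ with coefficients $O_P(1)$, so it is $O_P(p^{1/4})$. ∎

***Proof of Theorem 4.1:***

Since $\zeta$ has mean zero and variance one, every subsequence has a further one on which $\zeta$ converges in law. Let $F$ be the limiting distribution function. The Carbery–Wright inequality [17] states that a polynomial $\xi$ of degree two in normal variables satisfies $P\{|\xi|\le a(E\xi^2)^{1/2}\}\le c\sqrt a$, with an absolute constant $c$. Applied to $\zeta-x$, it shows that $F$ is continuous.

We now use Hoeffding's argument [18]. Let $\hat F$ be the conditional distribution function of $T^*/\sigma_0$. Lemma S.1 gives $E\hat F(x)\to F(x)$ and $E\hat F(x)^2\to F(x)^2$. Hence $\sup_x|\hat F(x)-F(x)|\to0$ in probability. Under $H_0$ we have $T=T^\circ(\widehat W)$, so the bootstrap $p$-value is asymptotically uniform. Under Assumption 2, $F=\Phi$, and the power formula follows from Theorem 3.1. ∎

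***Proof of Theorem 5.1(a):***

We may pass to a subsequence along which the upper limit in (3) is attained.

*Step 1: reduction to an invariant test.* Let $R$ be the collection of the $2n_c$ centered vectors of the complete pairs. Let $\bar X_1=\mu_1+e$ be the mean of all first components. The data are equivalent to $(Z,R,G,\bar X_1)$. The variables $Z,R,G$ are independent and free of $\mu_1$, and only $Z$ depends on $\delta$.

Draw $\mu_1$ from $N(0,s^2I_p)$. Replacing $\bar X_1$ by $\mu_1$ changes the joint law by at most $E\|e\|/s$ in total variation. Choose $s$ so large that this is below $1/n$. Integrate $\mu_1$ out of the resulting test, and average it over a uniformly random rotation of all its arguments. This gives a rotation invariant function $f(Z,R,G)\in[0,1]$. At $O=I_p$, its level is at most $\alpha+o(1)$, and its average power is at least the infimum in (3) minus $o(1)$.

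Two further changes cost $o(1)$ in total variation. First, we condition $G$ on $\|S\|\le\Lambda$. Second, we multiply $\theta$ by an independent factor $(\chi_p^2/p)^{1/2}$. This moves $\theta$ by $O_P(p^{-1/4})$ and makes it $N(0,tp^{-1/2}I_p)$.

Put $\Delta_0=\operatorname{diag}(I_p,0)$. For $u\in[0,t]$, let $Z\sim N(0,\Omega_u)$ with $\Omega_u=\Omega+up^{-1/2}\Delta_0$, and write $\pi(u)=E_uf$. We know that $\pi(0)\le\alpha+o(1)$ and have to bound $\pi(t)$. All estimates below are uniform in $u$.

*Step 2: the score.* For a vector field $v$ on $\mathbb R^{2p}$ and a symmetric matrix $\Delta$, define
$$\mathcal D(v)=Z^\top\Omega_u^{-1}v(Z)-\operatorname{div}v(Z),$$
$$L(\Delta)=\mathcal D(\Delta\Omega_u^{-1}Z)=Z^\top\Omega_u^{-1}\Delta\Omega_u^{-1}Z-\operatorname{tr}(\Omega_u^{-1}\Delta).$$
Differentiating the normal density gives the first of the relations
$$\pi'(u)=\frac{E_u\{fL(\Delta_0)\}}{2\sqrt p},\qquad E_u|L(\Delta)|\le\sqrt2\,\kappa\,E\|\Delta\|_F.\tag{S.6}$$
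The second holds for any $\Delta$ independent of $Z$, by the variance formula for normal quadratic forms.

*Step 3: decomposition of the score.* Choose $x_0$ such that none of the points $x_0+j2^{-k}$, $j\in\mathbb Z$, $k\ge0$, is an atom of $\nu$. For a power of two $N$, call the intervals $[x_0+j/N,\,x_0+(j+1)/N)$ the $N$-cells. Step functions on these grids are dense in $L^2(\nu)$, and Proposition 2.1(b) applies to them.

Fix $\epsilon>0$. By (2), there is such a step function $w$ with $2\ell(w)-q(w,w)\ge\mathcal I-\epsilon$. After optimal rescaling, also $q(w,w)\le\mathcal I$. Inserting $w+sh$ into (2) and maximizing over $s$ shows that
$$\{\ell(h)-q(w,h)\}^2\le\epsilon\,q(h,h)\le\kappa^2\epsilon\,\|h\|_\nu^2\qquad\text{for all }h.\tag{S.7}$$
Put $\Delta=\Delta_0-\Omega w(S)\Omega$. Below, $c_w$ denotes constants that depend only on $\kappa,\Lambda,t$ and $w$. In particular, $\|\Delta\|\le c_w$.

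Next fix $\eta>0$ and a power of two $N$ so large that $w$ is constant on the $N$-cells. Let $F_k$ be the spectral projection of $S$ for the $k$th cell. Call a cell *heavy* if its $\nu$-mass is at least $\eta/N$. The other cells have total mass at most $(\Lambda+2)\eta$. For a heavy cell, let $Q_k$ project onto the vectors in the range of $F_k$ that are orthogonal to all vectors in $R$. Sums over $k$ below run over the heavy cells.

We have $\operatorname{rank}(F_k-Q_k)\le2n_c=o(p)$. With probability tending to one, all heavy cells therefore satisfy
$$\operatorname{rank}Q_k\ge\eta p/(2N).\tag{S.8}$$
On this event, put $Q=I_2\otimes\sum_kQ_k$ and
$$\bar\Delta=\sum_k\Big(\frac{\operatorname{tr}(\Delta_{rs}Q_k)}{\operatorname{rank}Q_k}\Big)_{r,s}\otimes Q_k,\qquad\Delta^\circ=Q\Delta Q-\bar\Delta .$$
Off this event put $\Delta^\circ=0$. The matrix $\Delta^\circ$ is symmetric and is a function of $R$ and the projections $F_k$ of all cells. It satisfies
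$$\|\Delta^\circ\|\le c_w,\qquad\operatorname{tr}(\Delta^\circ_{rs}Q_k)=0\quad\text{for all }r,s,k.\tag{S.9}$$

By Proposition 2.1, the $2\times2$ coefficients of $\bar\Delta$ converge in probability. Their limits define a step function $h$, set to zero outside the heavy cells. Passing to the limit in $\|\bar\Delta\|_F^2=\operatorname{tr}(\Delta\bar\Delta)$ gives
$$p^{-1}\|\bar\Delta\|_F^2\to\|h\|_\nu^2=\ell(h)-q(w,h).$$
By (S.7), this limit is at most $\kappa^2\epsilon$. Furthermore, $\Delta-Q\Delta Q$ has norm at most $c_w$ and rank at most $4(\Lambda+2)\eta p+o_P(p)$. Finally, $\|\Omega_uw(S)\Omega_u-\Omega w(S)\Omega\|_F=O(1)$. Altogether,
$$p^{-1/2}E\big\|\Delta_0-\Omega_uw(S)\Omega_u-\Delta^\circ\big\|_F\le\kappa\sqrt\epsilon+c_w\sqrt\eta+o(1).\tag{S.10}$$

*Step 4: an identity from rotation invariance.* Condition on $R$ and on the projections $F_k$ of all cells, and suppose that (S.8) holds. The law of $G$ has density proportional to $\exp\{-\tfrac p2\operatorname{tr}(\Sigma_1^{-1}S)\}$ with respect to the uniform law on $\{\|S\|\le\Lambda\}$. That uniform law is rotation invariant, and the $F_k$ are equivariant. Its conditional version is therefore invariant under all rotations that commute with the $F_k$. The conditional law of $G$ has the same density with respect to it, up to a constant.

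Let $\mathcal A$ be the space of skew-symmetric matrices with $A=\sum_kQ_kAQ_k$. For $A\in\mathcal A$, the rotation $e^{sA}$ fixes the vectors in $R$ and commutes with every $F_k$. Applying it to $Z_1$, $Z_2$ and the rows of $G$ thus preserves $f$, Lebesgue measure for $Z$, and the reference measure for $G$. Make this substitution in $E_u\{f\,g(Z)\}$ for a polynomial $g$, and differentiate at $s=0$. No smoothness of $f$ is needed, because only $g$ and the densities change. With $M=S\Sigma_1^{-1}-\Sigma_1^{-1}S$ we obtain
$$E_u\Big[f\Big\{\nabla g^\top(I_2\otimes A)Z-g\,Z^\top\Omega_u^{-1}(I_2\otimes A)Z-\tfrac p2\,g\operatorname{tr}(AM)\Big\}\Big]=0 .$$
Since $\operatorname{tr}A=0$, linearity gives
$$E_u\big[f\,\mathcal D\big((I_2\otimes A(Z))Z\big)\big]=-\tfrac p2\,E_u\big[f\operatorname{tr}\{A(Z)M\}\big]\tag{S.11}$$
for every polynomial map $A(\cdot)$ with values in $\mathcal A$. Identities of this kind are known as Schwinger–Dyson equations in random matrix theory [19].

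*Step 5: choice of the rotation.* Keep the conditioning. Put $V=\Delta^\circ\Omega_u^{-1}Z$, so that $L(\Delta^\circ)=\mathcal D(V)$ and $E_u(V_rZ_s^\top)=\Delta^\circ_{rs}$. Let $\Psi_k$ be the $2\times2$ matrix with entries $E_u(Z_r^\top Q_kZ_s)$. By (S.8), $\|\Psi_k^{-1}\|\le2\kappa N/(\eta p)$. Define
$$A(Z)=\sum_k\sum_{r,s}(\Psi_k^{-1})_{rs}\,Q_k\big(V_rZ_s^\top-Z_sV_r^\top\big)Q_k\ \in\mathcal A .$$
We apply (S.11) to $A(Z)-E_uA(Z)$ and estimate its two sides.

For the left side, note that for $m=1,2$,
$$A(Z)Z_m=\sum_k\sum_{r,s}(\Psi_k^{-1})_{rs}\big\{(Z_s^\top Q_kZ_m)\,Q_kV_r-(V_r^\top Q_kZ_m)\,Q_kZ_s\big\}.$$
The first scalar factor has mean $(\Psi_k)_{sm}$. The second has mean zero by (S.9). Replacing both by their means gives $\sum_kQ_kV_m=V_m$.

Hence $(I_2\otimes A(Z))Z-V$ is a sum of boundedly many fields $p^{-1}g(Z)BZ$, where $g$ is a centered quadratic form. For fixed $w,\eta,N$, both $B$ and the matrix of $g$ have bounded norm. Now
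$$\mathcal D(g\,BZ)=g\,\mathcal D(BZ)-\nabla g^\top BZ .$$
Both $g$ and $\mathcal D(BZ)$ have second moment $O(p)$, and $E_u|\nabla g^\top BZ|=O(p)$. Each of these fields therefore contributes $O(1)$. So does the field $(I_2\otimes E_uA(Z))Z$, since $\|E_uA(Z)\|=O(1/p)$. The left side of (S.11) thus equals $E_u\{fL(\Delta^\circ)\}+O(1)$.

For the right side, skew-symmetry of $M$ gives
$$\tfrac p2\operatorname{tr}\{A(Z)M\}=p\,Z^\top\Big(\sum_k\Psi_k^{-1}\otimes Q_kMQ_k\Big)\Delta^\circ\Omega_u^{-1}Z .$$
Subtracting $E_uA(Z)$ centers this quadratic form conditionally on $G$. Its conditional variance is at most $c_w\eta^{-2}N^2\sum_k\|F_kMF_k\|_F^2$.

Let $(x_i,v_i)$ be the eigenpairs of $S$. Then $v_i^\top Mv_j=(x_i-x_j)\,v_i^\top\Sigma_1^{-1}v_j$, and eigenvalues in the same cell satisfy $N|x_i-x_j|\le1$. With $\psi(x)=x^2\,\mathbb 1\{x\le1\}$, define the unconditional expectation
$$e_N=\frac1p\,E\sum_{i,j}\psi\big(N|x_i-x_j|\big)\,(v_i^\top\Sigma_1^{-1}v_j)^2 .$$
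Removing the conditioning, we have proved that
$$p^{-1/2}\,\big|E_u\{fL(\Delta^\circ)\}\big|\le c_w\,\eta^{-1}\sqrt{e_N}+o(1).\tag{S.12}$$

*Step 6: choice of the resolution.* For every $x\ge0$, a geometric series gives $\sum_{N=1,2,4,\dots}\psi(Nx)\le4/3$. Therefore
$$\sum_{N=1,2,4,\dots}e_N\le\frac4{3p}\|\Sigma_1^{-1}\|_F^2\le\frac43\kappa^2 .$$
Pass to a subsequence along which every $e_N$ converges. By Fatou's lemma the limits are summable, so they tend to zero as $N\to\infty$. They do not depend on $w$ or $\eta$.

*Step 7: conclusion.* Consider
$$\xi=\frac{L(\Omega_uw(S)\Omega_u)}{2\sqrt p}=\frac{Z^\top w(S)Z-\operatorname{tr}\{w(S)\Omega_u\}}{2\sqrt p}.$$
Given $S$, this is a weighted sum of independent centered $\chi^2_1$ variables with weights $O(p^{-1/2})$. Its conditional variance is bounded and converges in probability to $q(w,w)/2\le\mathcal I/2$. Thus $\xi$ can be coupled, within $L^1$ distance $o(1)$, to a centered normal variable with variance $q(w,w)/2$.

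Write $U=\Phi'\circ\Phi^{-1}$. By the Neyman–Pearson lemma, a $[0,1]$-valued variable with mean $a$ has covariance at most $U(a)$ with a standard normal variable. Hence $E_u(f\xi)\le\sqrt{\mathcal I/2}\,U(\pi(u))+o(1)$. Combining this with (S.6), (S.10) and (S.12) gives
$$\pi'(u)\le\sqrt{\mathcal I/2}\;U(\pi(u))+\kappa^2\sqrt\epsilon+c_w\big(\sqrt\eta+\eta^{-1}\sqrt{e_N}\big)+o(1).$$
Let first $n\to\infty$, then $N\to\infty$, then $\eta\to0$, and finally $\epsilon\to0$. It follows that
$$\pi'(u)\le\sqrt{\mathcal I/2}\;U(\pi(u))+o(1)\qquad\text{uniformly on }[0,t].$$

We integrate this inequality as in Gaussian isoperimetry [20]. Suppose that $\pi(t)\ge b$ infinitely often, where $\alpha<b<1$. While $\pi$ passes from $\max\{\alpha,\pi(0)\}$ to $b$, the quantity $U(\pi)$ is bounded away from zero. On that interval, $(\Phi^{-1}\circ\pi)'\le\sqrt{\mathcal I/2}+o(1)$. Hence $\Phi^{-1}(b)-\Phi^{-1}(\alpha)\le t\sqrt{\mathcal I/2}$, which proves (3). ∎

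***Proof of Theorem 5.1(b) and (c):***

Normal data satisfy Assumption 1, and both choices of $(n_1,J)$ satisfy Assumption 3. Theorem 4.1 therefore gives the level and the power of $\varphi^*$.

For (b), in view of (a), it suffices to show that $\mathcal I_J\ge\mathcal I-o_P(1)$. For each $n$, either $n_1=n_u$, or both $\lambda$ and $\lambda_1$ are at least $1-\sqrt{n_c/p}$. Hence $\|\Omega'-\Omega\|\to0$.

Let $S_0$ be the scatter matrix of the observations set aside, again with the factor $1/p$. Then $S-S_0$ is positive semidefinite and has rank at most $n_1=o(p)$. For a polynomial weight function $h$, this gives $\|h(S)-h(S_0)\|_F^2=o_P(p)$.

On each of the $J$ groups of eigenvectors of $S_0$, replace $h$ by its value at one eigenvalue of the group. This defines a matrix $W\in\mathcal W$. On $\{\|S\|\le\Lambda\}$, the eigenvalue ranges of the groups have total length at most $\Lambda$. Since $h$ is Lipschitz on $[0,\Lambda]$, we get $\|W-h(S_0)\|_F^2=O(p/J)=o(p)$. If $\ell(h)\ne0$, then by (S.1) and Proposition 2.1,
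$$\mathcal I_J\ge\frac{(\operatorname{tr}W_{11})^2}{p\operatorname{tr}(W\Omega'W\Omega')}\xrightarrow{P}\frac{\ell(h)^2}{q(h,h)} .$$
Polynomials are dense in $L^2(\nu)$, so (b) follows.

For (c), $S$ has rank $o(p)$, so $\nu$ is the point mass at zero. The supremum in (2) then runs over constant $2\times2$ matrices $B$. On this three-dimensional space, the forms $p^{-1}\operatorname{tr}[\{(B\otimes I_p)\Omega\}^2]$ converge to the positive definite form $q$. Hence $\mathcal I_1\to\mathcal I$. Theorem 4.1 gives the limiting power along every sequence $\delta\in\mathbb S_t$, and invariance gives uniformity in $O$ and $\mu_1$. The minimum power of any competitor is at most its average power, so (a) proves the maximin property. ∎

***Proof of Proposition 6.1:***

The upper bound is (4) at $\beta=0$ and $\gamma=-\|C_\lambda\|_F^2/\operatorname{tr}\Sigma_1^2$.

For the lower bound, let $Z\sim N(0,\Omega)$, so that (4) is half the variance of $Z^\top WZ$. Write $Z_1=\xi+BZ_2$, where $B=C_\lambda\Sigma_1^{-1}$ and $\xi\sim N(0,\Sigma_e)$ is independent of $Z_2$. Then
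$$Z^\top WZ=\|\xi\|^2+2\xi^\top(B+\beta I)Z_2+Z_2^\top\{B^\top B+\beta(B+B^\top)+\gamma I\}Z_2 .$$
The three terms are uncorrelated, and the first has variance $2\operatorname{tr}\Sigma_e^2$. Thus (4) is at least $\operatorname{tr}\Sigma_e^2$. Equality holds exactly when $B=-\beta I$ and $\gamma=\beta^2$, in which case the weight matrix has rank one.

Finally, suppose that the minimizer $W$ is positive semidefinite. Differentiating (4) in $\gamma$ gives $\operatorname{tr}(\Omega W\Omega)_{22}=0$. So $W^{1/2}$, and hence $W$, annihilates the second block column of $\Omega$. The first block row of this identity reads $C_\lambda+\beta\Sigma_1=0$, which makes $C\Sigma_1^{-1}$ a multiple of the identity. In every other case the minimizer has a negative eigenvalue. Its first diagonal entry is one, so it is indefinite. ∎
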